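# Gossip with shift registers: mean-square acceleration beyond the resistance bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2006, Cao, Spielman and Yeh proposed to speed up randomized gossip by letting each node extrapolate from its own past values, kept in a shift register. It has remained open whether this improves the order of mean-square convergence. We show that the answer depends on the length of the register. Let $\mu$ be the spectral gap of the network and $R$ the largest effective resistance of an edge. With two registers, the rate is $O(\mu)$ on every large regular graph, as for plain gossip. With a few more, it reaches $\sqrt{\mu/R}$ on graphs with comparable degrees, and 32 registers suffice on all cycles and tori. The rate $\sqrt{\mu/R}$ was the best known for general graphs, even with a global clock. Our main result is that long registers improve on it. They attain a rate $1/T$, defined through regularized resistances, that is never worse in order and is better by a factor $\sqrt n$ on some $n$-node graphs. The algorithm works on every graph, stores logarithmically many numbers per node, and uses no clock. On rings of cliques it is optimal among all protocols up to one logarithm.

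## 1 Introduction

Averaging over a network is the basic communication step of decentralized learning, and its speed determines how the cost of training depends on the network (Scaman et al., 2017). In the standard asynchronous model, edges are activated at random times and the two endpoints average their values (Boyd et al., 2006). The mean squared error then decays at a rate of the order of the spectral gap $\mu$. This is slow on poorly connected networks: a cycle of $n$ nodes needs time of order $n^2$.

With synchronous rounds, the gap can be replaced by its square root if each node remembers one previous value (Muthukrishnan et al., 1998). Cao, Spielman and Yeh (2006) carried this device over to the asynchronous model. Each node keeps its last $M$ values and, when activated, applies a fixed linear rule to them and to the pair average. They observed large speedups in simulations. Liu et al. (2009, 2013) analyzed the case $M=2$ under a symmetry assumption. They found the optimal rate for the *expected* iterate and a sufficient condition for mean-square convergence. Fast convergence of the expectation does not control the error, however, since extrapolation also amplifies the noise of random activations. No accelerated mean-square rate was established for any $M$.

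A provable acceleration was eventually obtained by a different method. The continuized algorithm of Even et al. (2021) has rate

$$\sqrt{\mu/(2R)},\tag{1}$$

where $R$ is the largest effective resistance of an edge. It requires all nodes to read a common clock. The same quantity governs the communication cost of accelerated asynchronous optimization (Nabli & Oyallon, 2023). To our knowledge, (1) is the best published rate on general graphs for gossip rules that treat all neighbors alike. See Appendix A for further related work.

**Our contributions.** We settle the question of mean-square acceleration by shift registers, and use them to improve on (1).

1. **Two registers do not accelerate.** On every regular graph with at least 100 nodes, the two-register rule has rate $O(\mu)$. Parameters close to the critical value, which are needed to accelerate the expectation, destroy mean-square convergence (Theorem 1).
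2. **A few more registers do.** A rule with two nonzero coefficients attains the order of (1) whenever the node degrees are comparable. On bounded-degree graphs the number of registers does not depend on $n$ (Theorem 2).
3. **Long registers beat the resistance bound.** On every graph, a rule with logarithmic memory has rate of order $1/T$, where $T=O(\sqrt{R/\mu})$ is given by (7) below (Theorem 3). On a ring of $k$ cliques of size $q$, this reduces the time scale from $k\sqrt q$ to $k$. Every protocol needs time $\Omega(k)$ on this graph (Proposition 1).

## 2 The setting

Consider a connected graph on $n\ge2$ nodes. Each edge $e=\{i,j\}$ is activated by an independent Poisson process of rate $p_e>0$. Let $b_e$ be the difference of the $i$-th and $j$-th coordinate vectors, and let $L=\sum_ep_eb_eb_e^T$ be the Laplacian. Its smallest positive eigenvalue is $\mu$. Node $i$ is activated at rate $d_i=L_{ii}$, and $d_{\min},d_{\max}$ are the extreme values of $d_i$.

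For $s\ge0$, define the *regularized resistance*

$$R(s)=\max_e\,b_e^T(L+s)^{-1}b_e=\max_e\,\sup_f\frac{(b_e^Tf)^2}{f^TLf+s\|f\|^2},\qquad R=R(0),$$

with the pseudoinverse $L^+$ used at $s=0$. Taking coordinate vectors for $f$ gives the lower bound in

$$\frac1{d_{\min}+s}\le R(s)\le\min\Big\{R,\frac2{\mu+s}\Big\}.\tag{2}$$

The upper bound follows from $b_e\perp\mathbf 1$ and $\|b_e\|^2=2$.

Node $i$ has an input $w_i\in\mathbb R$ and maintains an estimate $y_i(t)$ of the average $\bar w$, with $y(0)=w$. The error is $\mathrm{Err}_t=\mathbb E\|y(t)-\bar w\mathbf 1\|^2$. An algorithm *has rate $r$* if $\mathrm{Err}_t=O(e^{-rt})$ for all inputs. Plain gossip satisfies $\mathrm{Err}_t\le e^{-\mu t/2}\mathrm{Err}_0$.

Our algorithms commute with adding a constant to all inputs, so in analyzing them we assume $\bar w=0$. We write

$$\delta_e=b_e^Ty,\qquad \mathcal D=y^TLy=\sum_ep_e\delta_e^2.$$

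## 3 Gossip with shift registers

**General form of the algorithm.** Node $i$ has $M=m+1$ registers $y_i=y_{i,0},\,y_{i,1},\dots,y_{i,m}$, all initialized to $w_i$. Fix coefficients $\omega_0,\dots,\omega_m$ with sum 1. When $\{i,j\}$ is activated, node $i$ performs the simultaneous assignments

$$y_{i}\leftarrow\omega_0\frac{y_i+y_j}2+\sum_{k=1}^m\omega_ky_{i,k},\qquad y_{i,k}\leftarrow y_{i,k-1}\quad(1\le k\le m).\tag{3}$$

Node $j$ does the same, and all other nodes are idle. The *two-tap rule* with parameter $\omega$ has $\omega_0=\omega$, $\omega_m=1-\omega$, and all other coefficients zero. For $M=2$ this is the general rule.

**Conservative form.** Put $\alpha_k=-\sum_{l\ge k}\omega_l$ for $k\ge1$, and $h=\omega_0/2=(1+\alpha_1)/2$. Substitution in (3) shows that the quantities

$$z_i=y_i-\sum_{k=1}^m\alpha_ky_{i,k}\qquad\text{evolve by}\qquad z\leftarrow z-h\delta_eb_e.\tag{4}$$

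Conversely, any kernel $(\alpha_k)$ defines a rule (3) in this way. Thus the nodes exchange a conserved quantity $z$, and each reports $z_i$ plus a weighted sum of its own past reports. Since $\bar w=0$, we always have $z\perp\mathbf 1$.

**Second moments.** The state $\xi$ of the network makes linear jumps $\xi\leftarrow\xi+B_e\xi$. Let $A=\sum_ep_eB_e$. The generator $\mathcal G$ of the process acts on a quadratic form $V$ by

$$\mathcal GV(\xi)=\sum_ep_e\big[V(\xi+B_e\xi)-V(\xi)\big]=\frac d{dt}V(e^{tA}\xi)\Big|_{t=0}+\sum_ep_eV(B_e\xi),\tag{5}$$

and $\frac d{dt}\mathbb EV=\mathbb E\,\mathcal GV$. The first term on the right describes the *mean flow* $e^{tA}$. The second is the activation noise, which an analysis in expectation does not see.

## 4 Short registers

The synchronous analogy suggests taking $M=2$ and $\omega$ close to 2. The noise rules this out.

**Theorem 1** (Appendix B). *Consider a connected regular simple graph with $n\ge100$ nodes and unit edge rates. Let $M=2$ and $\beta_0=10^{-8}$.*

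1. *If $2-\beta_0\le\omega\le2$, then $\mathrm{Err}_t\not\to0$ for every nonconstant input.*
2. *If $0<\omega<2-\beta_0$, then the algorithm has no rate larger than $4\mu/\beta_0$.*

The possible gain over plain gossip is therefore bounded by an absolute constant, however small $\mu$ is. The obstruction disappears when the node extrapolates from an older value. Its velocity is then estimated over $M$ activations and is less noisy.

**Theorem 2** (Appendix C). *Consider any connected graph with any edge rates. Let $M\ge16\,d_{\max}R$ and*

$$\beta=\min\Big\{\frac14,\sqrt{\frac{\mu M}{d_{\min}}}\Big\},\qquad\omega=1+\frac{1-\beta}{M-1}.$$

*Then the two-tap rule satisfies*

$$\mathrm{Err}_t\le160\,\frac{d_{\max}}{d_{\min}}\exp\Big(-\frac{\beta d_{\min}}{48M}\,t\Big)\mathrm{Err}_0.$$

For $M=\lceil16d_{\max}R\rceil$, inequalities (2) show that this rate is $\Omega\big(\frac{d_{\min}}{d_{\max}}\sqrt{\mu/R}\big)$. All nodes use the same rule, and no symmetry of the activation rates is needed.

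Suppose the edge rates equal 1. Then $R\le1$, so $16\Delta$ registers suffice on graphs of maximum degree $\Delta$. On a $d$-regular edge-transitive graph, the identity $\sum_eb_e^TL^+b_e=n-1$ gives $dR<2$, so 32 registers suffice. In particular, on the $n$-cycle the best rate with two registers is of order $n^{-2}$, while 32 registers give order $n^{-1}$.

## 5 Long registers

The bound (1) charges the full resistance of an edge at every frequency. But the resistance of a bottleneck comes from a few slow eigenvectors, and its noise needs to be damped only at their frequencies. A long register lets us choose the damping at each frequency separately.

**The algorithm.** We use a kernel that is a mixture of geometric sequences, so that it can be stored compactly. Node $i$ keeps numbers $z_i,x_{i,0},\dots,x_{i,J}$ and reports $y_i=z_i+\sum_{j=0}^Ja_jx_{i,j}$. When $e$ is activated,

$$z\leftarrow z-h\delta_eb_e,\qquad x_{i,j}\leftarrow x_{i,j}+\frac{\Gamma_j}{d_i}(y_i-x_{i,j})\quad(i\in e,\ 0\le j\le J),\tag{6}$$

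with all right-hand sides evaluated before the jump. The endpoints exchange only their values $y_i$, as in plain gossip.

To choose the parameters, define

$$T=\Big(\sum_{j=0}^\infty\sqrt{2^jR(4^j\mu)}\Big)^2,\qquad \pi_j=\sqrt{\frac{2^jR(4^j\mu)}T}.\tag{7}$$

The series converges by (2), and $\sum_j\pi_j=1$. Let $\epsilon=10^{-4}$, and let $J$ be the largest integer with $2^J\mu T\le12\epsilon$. If $J<2$, we use plain gossip. Otherwise we set

$$\beta=2^{-J},\quad\gamma=\frac{\mu}{12\beta},\quad\Gamma_j=2^j\gamma,\quad a_j=2^j\beta\pi_j\ \ (j<J),\quad a_J=1-\beta-\sum_{j<J}a_j.\tag{8}$$

We take any $h\in[0.5,0.51]$ and start from $z_i=\beta w_i$, $x_{i,j}=w_i$. Thus a node needs its own activation rate and a list of scalars common to the whole network.

**Theorem 3** (Appendix D). *There are absolute constants $c,C>0$ such that the following holds for every connected graph and all edge rates.*

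1. *The algorithm above stores at most $\max\{1,\frac12\log_2(d_{\min}/\mu)\}$ numbers per node and satisfies*
$$\mathrm{Err}_t\le C\,d_{\max}R\;e^{-ct/T}\,\mathrm{Err}_0.$$
2. *If all $d_i$ are equal, then some rule (3), with finite $M$ and the same coefficients at all nodes, has rate $c/(2T)$.*

The form of $T$ has a simple explanation. The weight $\pi_j$ is the share of damping given to eigenvalues near $4^j\mu$. The proof shows that these eigenvalues feed back a fraction of the noise of order $\gamma2^jR(4^j\mu)/\pi_j$. Stability holds when the sum of these fractions is small. The choice (7) minimizes the sum, and the minimum is $\gamma T$.

**Comparison with the resistance bound.** For $k\ge3$ and $q\ge4$, define the *ring of cliques* as follows. Take $k$ copies of $K_q$, delete an edge $\{u_l,v_l\}$ from the $l$-th copy, and join $v_l$ to $u_{l+1}$ cyclically. All edges have rate 1. This graph is $(q-1)$-regular.

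**Proposition 1** (Appendix E).

1. *On every graph, $T\le70\sqrt{R/\mu}$.*
2. *On the ring of cliques, $T\le600k$, whereas $\sqrt{R/\mu}\ge k\sqrt q/9$.*
3. *On the ring of cliques, consider any protocol in which nodes communicate only at edge activations. It may be nonlinear and may use a global clock and full knowledge of the graph. For every $t\le k/8$, some nonconstant input has $\mathrm{Err}_t\ge\frac19\|w-\bar w\mathbf 1\|^2$.*

The resulting time scales (inverse rates) on the ring of cliques are as follows.

| Algorithm | Global clock | Time scale |
|---|---|---|
| Plain gossip, or two registers | no | $\Theta(k^2q)$ |
| Even et al. (2021) | yes | $\Theta(k\sqrt q)$ |
| Long registers (Theorem 3) | no | $O(k)$ |

The second row reflects the actual speed of that algorithm with its prescribed parameters. On an eigenvector with eigenvalue $\mu$, its mean flow is a stable $2\times2$ system whose trace is $O(\sqrt{\mu/R})$ in absolute value.

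For fixed $k$, the gain in rate is of order $\sqrt n$. Including the prefactor, Theorem 3 reduces the error tenfold in time $O(k\log q)$. By part 3, this is optimal up to the logarithm.

## 6 Discussion

Shift registers accelerate randomized gossip in mean square, although not at the length $M=2$ suggested by the synchronous theory. A register of length $O(d_{\max}R)$ recovers the rate of the continuized method on graphs with comparable degrees. Longer registers are polynomially faster on some networks with bottlenecks, without any node knowing where the bottlenecks are.

We have not optimized the constants, and those in Theorems 1 and 3 are too large to guide practical tuning. We also do not claim that $T$ is optimal on every graph. Two questions remain: the smallest register length that accelerates gossip on the cycle, and a lower bound on the convergence time of all rules (3) on a given graph.

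## A Related work

**Accelerated gossip.** Hendrikx et al. (2019) and Loizou et al. (2019) accelerate randomized gossip using a global iteration counter. Even et al. (2021) replace the counter by a clock. They identify $R$ with the statistical condition number of Jain et al. (2018), and list shift registers among the asynchronous schemes without a proved accelerated rate. Liu et al. (2009) name asymmetric gossip as a further open case, which Theorem 2 covers.

**Protocols that use the topology.** Averaging can also be sped up by geographic routing (Dimakis et al., 2008), by lifted chains built for the given graph (Jung et al., 2010), or by aggregation along a spanning tree. Narayanan (2008) crosses a single sparse cut quickly by a special non-convex update on a designated cut edge. That result is the closest precedent for our gain on the ring of cliques. Such protocols can be faster than ours on particular graphs, but they give different roles to different edges.

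**Momentum under multiplicative noise.** Theorem 1 is a gossip counterpart of the known limitations of stochastic Heavy Ball (Kidambi et al., 2018; Velikanov et al., 2023). It does not follow from them, because here the momentum itself is updated at random times.

The proof of Theorem 3 uses the principle that a linear system with multiplicative noise is stable when the total response to a unit of injected noise is less than one. This principle is classical in control (Willems & Blankenship, 1971). Yarotsky & Velikanov (2024) formulate it for SGD with memory, as a bound on the sum of noise propagators, and use it to design stable accelerated rules. Inequality (20) below is an exponentially weighted version for quadratic forms.

Mixtures of momenta on geometric time scales appear in Lucas et al. (2019) and Yarotsky (2025). The cross terms $K$ in Appendices C and D are a standard device from hypocoercivity (Villani, 2009).

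## B Proof of Theorem 1

Let $d\ge2$ be the degree, and put $\beta=2-\omega$, $a=1-\beta$, $h=\omega/2$. Let $x$ be the vector of second registers and $v=y-x$. Then $z=y-ax=av+\beta y$. Let $\Pi_e$ be the coordinate projection on the endpoints of $e$, so that $\sum_e\Pi_e=dI$. An activation of $e$ acts by

$$x\leftarrow x+\Pi_ev,\qquad z\leftarrow z-h\delta_eb_e.$$

**Part 1.** We construct a quadratic form whose expectation never decreases. Put

$$\ell=100,\qquad s=d/\ell^3,\qquad G=(L+s)^{-1},\qquad\Theta=sG,\qquad\Psi=I-\Theta=LG.$$

We first show that $\Theta_{ii}\le2/\ell$. Recall that $G_{ii}=\sup_ff_i^2/(f^TLf+s\|f\|^2)$, and that $f_i^2\le2f_j^2+2(f_i-f_j)^2$ for each $j$.

- If $d\ge\ell$, average over the neighbors $j$ of $i$. This gives $f_i^2\le\frac2d(\|f\|^2+f^TLf)$, so $\Theta_{ii}\le\frac2d\max\{1,s\}\le2/\ell$.
- If $d<\ell$, average over a connected set of $\ell$ nodes containing $i$. On this set $(f_i-f_j)^2\le\ell f^TLf$. This gives $f_i^2\le\frac2\ell\|f\|^2+2\ell f^TLf$, so $\Theta_{ii}\le\max\{2/\ell,2\ell s\}=2/\ell$.

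Since $\Theta\succeq0$, it follows that $\|\Pi_e\Theta\Pi_e\|\le4/\ell$. Also, by Cauchy–Schwarz,

$$b_e^TGb_e\ge\frac4{b_e^T(L+s)b_e}=\frac2{d+1+s}\ge\frac1d\Big(\frac43-\ell^{-3}\Big).$$

Write $D=\mathcal D/d$. Using $x=y-v$ and $\sum_e\delta_e\Pi_eb_e=Ly$, we obtain

$$\begin{aligned}
\mathcal G\big(\tfrac1hz^TGz\big)&\ge-2z^T\Psi y+h\big(\tfrac43-\ell^{-3}\big)D,\\
\mathcal G\big(\tfrac adx^T\Psi x\big)&\ge2a\,x^T\Psi v+a\big(1-\tfrac4\ell\big)\|v\|^2,\\
\mathcal G\big(\tfrac1dx^T\Psi z\big)&=v^T\Psi z-\tfrac hd\,y^T\Psi Ly-\tfrac hd\,v^T\Theta Ly+\tfrac hd\sum_e\delta_e\,v^T\Pi_e\Theta b_e .
\end{aligned}$$

We have $\|\Theta L^{1/2}\|\le\sqrt s/2$. Hence the last two terms are together at most

$$\Big(\frac1{2\ell^{3/2}}+\frac{4\sqrt2}\ell\Big)\|v\|\sqrt D\le\frac7\ell\|v\|\sqrt D$$

in absolute value. Define

$$V=\frac1hz^TGz+\frac adx^T\Psi x+\frac7{6d}x^T\Psi z.$$

Substitute $z=av+\beta y$, and use $0\preceq\Psi\preceq I$ and $y^T\Psi y\le\mathcal D/s=\ell^3D$. This gives

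$$\mathcal GV\ge a\Big(\frac16-\frac4\ell\Big)\|v\|^2+\Big[h\Big(\frac16-\ell^{-3}\Big)-2\beta\ell^3\Big]D-\frac76\Big(\frac7\ell+\beta\ell^{3/2}\Big)\|v\|\sqrt D.$$

For $0\le\beta\le10^{-8}$, the right-hand side is at least $0.12\|v\|^2+0.14D-0.09\|v\|\sqrt D\ge0$.

Initially $x=w$ and $z=\beta w$, so $\mathbb EV(t)\ge V(0)\ge\frac adw^T\Psi w>0$ for all $t$. Therefore $\mathbb E(\|x\|^2+\|y\|^2)\not\to0$. Finally, $\frac d{dt}\mathbb E\|x\|^2=d\,(\mathbb E\|y\|^2-\mathbb E\|x\|^2)$, so $\mathbb E\|y\|^2\to0$ would force $\mathbb E\|x\|^2\to0$. Hence $\mathrm{Err}_t\not\to0$.

**Part 2.** Let $Lw=\mu w$. The mean flow is $\dot x=d(y-x)$, $\dot z=-hLy$. Thus $\mathbb Ey(t)=f(t)w$, where

$$f''+(d\beta+h\mu)f'+dh\mu f=0,\qquad f(0)=1,\quad f'(0)=-h\mu.$$

Whether the characteristic roots are real or complex, the slower one has real part at least

$$-\frac{2dh\mu}{d\beta+h\mu}\ge-\frac{2\mu}\beta.$$

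This root is absent from $f$ only if $f$ is a single exponential. In that case $f=e^{-h\mu t}$, and $h\mu\le2\mu/\beta$. In all cases $\limsup_t|f(t)|e^{2\mu t/\beta}>0$. The claim follows from $\mathrm{Err}_t\ge f(t)^2\|w\|^2$ and $\beta>\beta_0$. ∎

## C Proof of Theorem 2

By (2), $M\ge16$. Put

$$a=1-\beta\ge\tfrac34,\qquad\sigma=\frac{\omega-1}\omega=\frac a{m+a}\le\frac1M,\qquad\rho=\frac M{8d_{\max}}\ge2R,\qquad\tau=\frac M{d_{\min}}\ge8\rho.$$

Note that $h=\omega/2\in[\frac12,1]$. In formulas about a single node we drop its index and write $y=y_0,y_1,\dots,y_m$ for its registers. Let

$$\bar y=\frac1m\sum_{k=1}^my_k,\qquad S=\frac1m\sum_{k=1}^m(y_k-\bar y)^2,\qquad F=\frac1m\sum_{k=1}^m(y-y_k)^2=(y-\bar y)^2+S.$$

Then (4) holds with $z=y-a\bar y$. For the whole network, put $\mathcal F=\sum_iF_i$ and $Z=z^TL^+z$.

**Step 1: energy.** Let $g_k=(M-k)/m$, so that $\sum_{k=1}^mg_k=M/2$. Define

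$$E_y=\sum_i\frac a{d_i}\sum_{k=1}^mg_ky_{i,k}^2,\qquad E=\frac Zh+E_y.$$

An activation changes $\sum_kg_ky_k^2$ by $y^2-\frac1m\sum_{k\ge1}y_k^2$. Since $z\perp\mathbf 1$, we also have $\mathcal G(Z/h)\le-2z^Ty+hR\mathcal D$. At each node,

$$-2zy+ay^2-\frac am\sum_{k\ge1}y_k^2=-2\beta y^2-aF.$$

Therefore

$$\mathcal GE\le-2\beta\|y\|^2-a\mathcal F+hR\mathcal D.\tag{9}$$

**Step 2: controlling the noise term.** Let $u$ be the pair average, and let the superscript $+$ mark values after an activation. From $y^+=\omega u+(1-\omega)y_m$ we get

$$(y^+)^2=\omega u^2+(1-\omega)y_m^2+\sigma(y^+-y_m)^2.$$

Hence the quantity $y^2-\frac am\sum_{k\ge1}y_k^2=y^2-a(\bar y^2+S)$ changes by $\omega(u^2-y^2)+\sigma(y^+-y_m)^2$.

Let $B=\frac1m\sum_{k=0}^{m-1}(y_k-y_m)^2$. Averaging the inequality $(y^+-y_m)^2\le2(y^+-y_k)^2+2(y_k-y_m)^2$ over $0\le k<m$ gives $(y^+-y_m)^2\le2F^++2B$. Moreover,

$$mS+F=\frac1m\sum_{0\le j<k\le m}(y_j-y_k)^2=mS^++B.$$

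It follows that the quantity

$$H=y^2-a(\bar y^2+S)-2\sigma(F-mS)$$

satisfies $H^+-H\le\omega(u^2-y^2)+4\sigma F$. The terms $\omega(u^2-y^2)$ at the two endpoints of $e$ sum to $-h\delta_e^2$. Thus

$$\mathcal G\sum_iH_i\le-h\mathcal D+\frac{4d_{\max}}M\mathcal F.$$

Set $W=E+\rho\sum_iH_i$. Combining the last bound with (9),

$$\mathcal GW\le-\mathcal N,\qquad\mathcal N:=2\beta\|y\|^2+\tfrac14\mathcal F+hR\mathcal D\ \ge\ \beta(\|y\|^2+\mathcal F).\tag{10}$$

**Step 3: bounds on $W$.** Since $m\ge15$,

$$H=y^2-a\bar y^2-2\sigma(y-\bar y)^2+\big(2\sigma(m-1)-a\big)S\ \ge\ \tfrac34y^2-\tfrac43a\bar y^2+\tfrac34aS.$$

Let $\tilde y=\frac2M\sum_{k\ge1}g_ky_k$. By Cauchy–Schwarz, $(\tilde y-\bar y)^2\le\frac{m-1}{3(m+1)}S\le S/3$. Thus

$$\bar y^2\le\tfrac52\tilde y^2+\tfrac53(\bar y-\tilde y)^2\le\tfrac52\tilde y^2+\tfrac59S,$$

and so $H\ge\frac34y^2-\frac{10}3a\tilde y^2$. By Jensen's inequality, $E_y\ge4a\rho\sum_i\tilde y_i^2$.

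In the other direction, $H\le y^2+2F$ and $E_y\le2\tau(\|y\|^2+\mathcal F)$. Altogether,

$$\tfrac16E+\tfrac34\rho\|y\|^2\ \le\ W\ \le\ 2Z+3\tau(\|y\|^2+\mathcal F).\tag{11}$$

**Step 4: a cross term.** Let $X_i=\frac a{d_i}\sum_{k\ge1}g_ky_{i,k}$ and $K=-X^TL^+z$. By Cauchy–Schwarz,

$$\|X\|^2\le\tfrac\tau2E_y\le\tau^2(\|y\|^2+\mathcal F).$$

An activation of node $i$ changes $X_i$ by $\frac a{d_i}(y_i-\bar y_i)=\frac1{d_i}(z_i-\beta y_i)$. Hence

$$\mathcal GK=-Z+\beta y^TL^+z+hX^TL^+Ly+h\sum_ep_e\delta_e\sum_{i\in e}\frac a{d_i}(y_i-\bar y_i)(L^+b_e)_i.$$

We bound the last three terms in turn.

- Since $\beta^2\le\mu\tau$, the first is at most $\frac12Z+\frac\tau2\|y\|^2\le\frac12Z+\frac\tau{4\beta}\mathcal N$.
- The second is at most $\|X\|\|y\|\le\frac\tau\beta\mathcal N$.
- The potential $L^+b_e$ has mean zero and attains its extremes at the endpoints of $e$, so $|(L^+b_e)_i|\le R$. Using $1/d_i\le R$, the third is at most
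$$hR\sum_ep_e\sum_{i\in e}\frac{\delta_e^2+F_i}{2d_i}\le hR\Big(R\mathcal D+\frac{\mathcal F}2\Big)\le2R\,\mathcal N.$$

Thus $\mathcal GK\le-\frac12Z+\frac{2\tau}\beta\mathcal N$.

**Step 5: conclusion.** Let $\eta=\beta/(8\tau)$ and $V=W+\eta K$. By (11),

$$\eta|K|\le\eta\sqrt{\frac{\tau E_yZ}{2\mu}}\le\frac E{22}\le\frac W2.$$

Using (10) and (11) again,

$$\mathcal GV\le-\tfrac34\mathcal N-\tfrac\eta2Z\le-\tfrac\eta4W\le-\tfrac\eta6V.$$

Hence $\mathbb EW(t)\le3e^{-\eta t/6}W(0)$. Initially $z=\beta w$ and $\mathcal F=0$, so $W(0)\le5\tau\|w\|^2$. By (11),

$$\mathrm{Err}_t\le\frac{20\tau}\rho e^{-\eta t/6}\|w\|^2,$$

which is the stated bound. ∎

## D Proof of Theorem 3

If $J<2$, then $\mu>3\epsilon/T$, and plain gossip satisfies both claims. Assume $J\ge2$.

### D.1 The parameters

Put $s_j=4^j\mu$ and $\tau=\sum_{j=0}^Ja_j/\Gamma_j$. From (8),

$$a_J\ge\tfrac14,\qquad\tau\le\frac{2\beta}\gamma,\qquad h\mu\ge6\beta\gamma,\qquad\frac\epsilon2<\gamma T\le\epsilon.\tag{12}$$

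We have $s_J=12\Gamma_J$. By (7) and (2),

$$\epsilon\ge\gamma T\ge\Gamma_JR(s_J)\ge\frac{\Gamma_J}{d_{\min}+12\Gamma_J},\qquad\text{so}\qquad\Gamma_J\le2\epsilon\,d_{\min}.\tag{13}$$

In particular $4^{J+2}\le d_{\min}/\mu$, which is the memory bound.

### D.2 The mean flow

The mean flow of (6) is $\dot z=-hLy$, $\dot x_j=\Gamma_j(y-x_j)$. It decouples in an orthonormal eigenbasis of $L$. In this subsection and the next we fix an eigenvalue $\lambda$, and $z,x_j,y$ denote the corresponding scalar components. For $\lambda=0$ we have $z=0$.

Let $v_j=y-x_j$, so that $z=\beta y+\sum_ja_jv_j$. Define

$$E_z=\frac{z^2}{h\lambda},\qquad E_x=\sum_j\frac{a_j}{\Gamma_j}x_j^2,\qquad E=E_z+E_x,\qquad I=\beta y^2+\sum_ja_jv_j^2,$$

$$X=\sum_j\frac{a_j}{\Gamma_j}x_j,\qquad K=\frac{zX}{h\lambda},\qquad\widetilde E=E-\frac\gamma4K,$$

with $E_z=K=0$ if $\lambda=0$.

**Lemma 1.** *We have $|\widetilde E-E|\le E/8$. Along the mean flow, $\frac d{dt}\widetilde E\le-\frac12I-\frac\gamma9\widetilde E$.*

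*Proof.* Differentiation gives $\dot E=-2I$ and $\dot X=z-\beta y$. By (12),

$$E_x\le2\tau y^2+\frac2\gamma\sum_ja_jv_j^2\le\frac{4I}\gamma,\qquad X^2\le\tau E_x,\qquad|yX|\le\frac{3I}\gamma.$$

This already proves the lemma for $\lambda=0$. For $\lambda\ge\mu$,

$$|K|\le\sqrt{\frac\tau{h\lambda}}\sqrt{E_zE_x}\le\frac E{2\sqrt3\,\gamma},\qquad\dot K=E_z-yX-\frac{\beta yz}{h\lambda}\ge\frac{E_z}2-\frac{3I}\gamma-\frac I{12\gamma}.$$

The first bound gives $|\widetilde E-E|\le E/8$. The second gives

$$\tfrac d{dt}\widetilde E\le-I-\tfrac\gamma8E_z\le-\tfrac12I-\tfrac\gamma8E\le-\tfrac12I-\tfrac\gamma9\widetilde E.\qquad∎$$

### D.3 The response to one activation

Let $\eta=\gamma/20$. For a quadratic form $F$, write $[F]=\int_0^\infty e^{\eta t}F\,dt$, integrated along the mean flow. By Lemma 1 these integrals converge, and

$$[I]\le3E(0).\tag{14}$$

The size of the activation noise will be measured by

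$$Q=Y+N,\qquad Y=h\lambda y^2,\qquad N=\sum_ja_j\Gamma_jv_j^2\le\Gamma_JI.$$

**Lemma 2.**

1. *If $z(0)=0$, then $[Q]\le7\Gamma_JE_x(0)$.*
2. *If $\lambda\ge\mu$, $z(0)=1$ and all $x_j(0)=0$, then*
$$[Q]\le\frac{10}{19}+1600\sum_{k=0}^J\frac{\Gamma_k}{\pi_k(\lambda+s_k)}.$$

*Proof.* For $\lambda=0$ we have $Q=N$, and part 1 follows from (14). Let $\lambda\ge\mu$, and consider

$$H=y^2-\sum_ja_jx_j^2=\beta y^2+2y\sum_ja_jv_j-\sum_ja_jv_j^2.$$

Since $\dot y=-h\lambda y+\sum_ja_j\Gamma_jv_j$, we have $\dot H=2N-2Y$. Integration by parts gives

$$[Y]-[N]=\tfrac12H(0)+\tfrac\eta2[H].$$

By (12) and the inequality $(\sum_ja_jv_j)^2\le\tau N$,

$$\gamma|H|\le Y/6+2\sqrt{YN/3}+N\le2Q.$$

Thus $\big|[Y]-[N]-\frac12H(0)\big|\le\frac1{20}[Q]$. Together with (14), this gives two bounds:

$$\tfrac{19}{20}[Q]\le2[N]+\tfrac12H(0)\le6\Gamma_JE(0)+\tfrac12H(0),\tag{15}$$

$$\tfrac{19}{20}[Q]\le2[Y]-\tfrac12H(0).\tag{16}$$

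If $z(0)=0$, then $H(0)=(\sum_ja_jx_j)^2-\sum_ja_jx_j^2\le0$, and (15) proves part 1.

In part 2, $H(0)=1$ and $E(0)=1/(h\lambda)\le2/\lambda$. If $\lambda\ge s_J$, then (15) gives

$$[Q]\le\frac{10}{19}+\frac{13\Gamma_J}\lambda\le\frac{10}{19}+\frac{26\Gamma_J}{\lambda+s_J},$$

which suffices.

Now let $s_k\le\lambda<4s_k$ with $k<J$. The Laplace transforms of $y$ and $v_k$ are

$$\hat y(\zeta)=\frac1{\zeta\phi(\zeta)+h\lambda},\qquad\hat v_k(\zeta)=\frac\zeta{\zeta+\Gamma_k}\hat y(\zeta),\qquad\text{where}\quad\phi(\zeta)=\beta+\sum_j\frac{a_j\zeta}{\zeta+\Gamma_j}.$$

By Plancherel's identity, $[y^2]=\frac1{2\pi}\int|\hat y|^2\,|d\zeta|$ over the line $\operatorname{Re}\zeta=-\eta/2$, and similarly for $v_k$. On this line $|\zeta+\Gamma_j|\ge\frac{39}{40}\Gamma_j$. We split the line into two parts.

- If $|\zeta|\le\Gamma_k$, then
$$|\zeta\phi(\zeta)|\le\beta\Gamma_k+\tfrac{40}{39}\tau\Gamma_k^2\le4^{k+1}\beta\gamma=s_k/3\le\tfrac23h\lambda.$$
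Hence $|\hat y|\le3/(h\lambda)$. This part contributes at most $9\Gamma_k/(\pi h\lambda)\le6\Gamma_k/s_k$ to $[Y]$.
- If $|\zeta|>\Gamma_k$, then $|\hat y|\le2|\hat v_k|$. By (14) and (8), this part contributes at most
$$4h\lambda[v_k^2]\le\frac{4h\lambda[I]}{a_k}\le\frac{12}{a_k}=\frac{144\,\Gamma_k}{\pi_ks_k}.$$

Thus $[Y]\le150\,\Gamma_k/(\pi_ks_k)$. By (16) and $\lambda+s_k\le5s_k$,

$$[Q]\le\frac{40}{19}[Y]\le\frac{1600\,\Gamma_k}{\pi_k(\lambda+s_k)}.\qquad∎$$

### D.4 Part 1 (mean-square convergence)

We return to the full state $\xi=(z,x)$ with $z\perp\mathbf 1$. From now on $E,E_x,\widetilde E,N,Q$ denote the sums of the corresponding forms over the eigenbasis. In node coordinates,

$$E=\frac{z^TL^+z}h+\sum_{i,j}\frac{a_j}{\Gamma_j}x_{i,j}^2,\qquad Q=h\mathcal D+N,\qquad N=\sum_iN_i,\quad N_i=\sum_ja_j\Gamma_j(y_i-x_{i,j})^2.$$

The jump at edge $e$ is $B_e\xi=(-h\delta_eb_e,\ \Delta_ex)$, and $E_x(\Delta_ex)=\sum_{i\in e}N_i/d_i^2$. Hence, using (2),

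$$\sum_ep_eE_x(\Delta_ex)\le\frac N{d_{\min}},\qquad\sum_ep_eE(B_e\xi)\le RQ.\tag{17}$$

Define the positive semidefinite form

$$P(\xi)=\int_0^\infty e^{\eta t}Q(e^{tA}\xi)\,dt.$$

Its derivative along the mean flow is $-\eta P-Q$.

Expand $b_e$ in the eigenbasis and apply Lemma 2(2). Since $\Gamma_kR(s_k)=\gamma T\pi_k^2$,

$$P(b_e,0)\le\frac{20}{19}+1600\sum_{k=0}^J\frac{\Gamma_kR(s_k)}{\pi_k}\le\frac{20}{19}+1600\,\gamma T\le1.22.\tag{18}$$

By Lemma 2(1), (17) and (13),

$$\sum_ep_eP(0,\Delta_ex)\le\frac{7\Gamma_JN}{d_{\min}}\le14\epsilon N.\tag{19}$$

We combine these using $P(\xi+\xi')\le\frac65P(\xi)+6P(\xi')$ and $h\le0.51$:

$$\sum_ep_eP(B_e\xi)\le\tfrac65\cdot1.22\,h^2\mathcal D+84\epsilon N\le\tfrac34Q.\tag{20}$$

By (5), $\mathcal GP\le-\eta P-\frac14Q$. By Lemma 1 and (17), $\mathcal G\widetilde E\le-\eta\widetilde E+\frac98RQ$. Therefore

$$V=\widetilde E+5RP\qquad\text{satisfies}\qquad\mathcal GV\le-\eta V,\qquad\text{with }\ \eta\ge\frac\epsilon{40T}.\tag{21}$$

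It remains to compare $V$ with the error. Since $\|L\|\le2d_{\max}$,

$$\|y\|^2\le2\|z\|^2+2\Gamma_JE_x\le3d_{\max}E\le4d_{\max}V.$$

At time zero, (12) gives $E\le3\beta\|w\|^2/\gamma=3\|w\|^2/\Gamma_J$. The values $H(0)$ sum to $\beta\|w\|^2$, so (15) gives $P\le20\|w\|^2$. Finally,

$$\frac1{\Gamma_J}=\frac\mu{12\gamma^2}\le\frac{\mu T^2}{3\epsilon^2}=O(R)$$

by Proposition 1(1), whose proof is independent of this section. Hence $V(0)=O(R)\|w\|^2$, and (21) proves part 1.

### D.5 Part 2 (finite registers)

Let all $d_i=d$. Put $\theta_j=\Gamma_j/d$ and

$$\alpha_k=\sum_ja_j\theta_j(1-\theta_j)^{k-1},\qquad k\ge1.$$

Consider the rule (3) with kernel $\alpha_1,\dots,\alpha_m$. By (13), its step $h=(1+\alpha_1)/2$ lies in $[0.5,0.51]$.

For the analysis, keep the whole history $y_{i,k}$, $k\ge1$, of each node, padded with $w_i$. Define

$$x_{i,j}=\sum_{k\ge1}\theta_j(1-\theta_j)^{k-1}y_{i,k},\qquad r_i=\sum_{k>m}\alpha_ky_{i,k}.$$

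Then $(z,x)$ evolves by (6), except that now $y_i=z_i+\sum_ja_jx_{i,j}-r_i$. So each jump differs from that of part 1 by a linear function of $r$, and this function does not depend on $m$.

Let $\varrho=1-\theta_0/2$ and $U=\sum_i\sum_{k\ge1}\varrho^ky_{i,k}^2$. Then $\mathcal GU=d\varrho\|y\|^2-\frac\gamma2U$. The form $V$ in (21) is positive definite. By Young's inequality, there is therefore a constant $C_1$, which may depend on the graph but not on $m$, such that

$$\mathcal GV\le-\tfrac34\eta V+C_1\|r\|^2,\qquad\mathcal GU\le C_1(V+\|r\|^2)-\tfrac\gamma2U.$$

Since $\sum_k\alpha_k\le1$, we have $\|r\|^2\le U\sup_{k>m}\alpha_k\varrho^{-k}$. The supremum tends to 0 as $m\to\infty$, because $\alpha_k\le(1-\theta_0)^{k-1}$.

Take $\kappa=\eta/(4C_1)$. For all sufficiently large $m$,

$$\mathcal G(V+\kappa U)\le-\tfrac\eta2(V+\kappa U).$$

Since $\|y\|^2=O(V+\kappa U)$, the rule has rate $\eta/2$. ∎

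## E Proof of Proposition 1

Summing two geometric series shows that, for any $A_1,A_2>0$,

$$\sum_{j\ge0}\sqrt{\min\{2^jA_1,\,2^{-j}A_2\}}\le\frac{2(A_1A_2)^{1/4}}{1-2^{-1/2}}\le7(A_1A_2)^{1/4}.\tag{22}$$

**Part 1.** By (2), we may apply (22) with $A_1=R$ and $A_2=2/\mu$. This gives $T\le49\sqrt{2R/\mu}\le70\sqrt{R/\mu}$.

**Part 2.** Call the modified cliques *blocks*, and the edges between them *bridges*. Write $f=g+r$, where $g$ is constant on each block and $r$ has mean zero on each block. Let $f^TLf=D_{\rm in}+D_{\rm br}$ be the split into internal edges and bridges. A block has spectral gap $q-2\ge q/2$, so $\|r\|^2\le2D_{\rm in}/q$.

*The gap.* The bridges have disjoint endpoints. Therefore

$$g^TLg\le2D_{\rm br}+4\|r\|^2\le2f^TLf.$$

The $k$-cycle has gap $4\sin^2(\pi/k)\in[16/k^2,\,40/k^2]$. For $f\perp\mathbf 1$ it follows that

$$\|f\|^2=\|g\|^2+\|r\|^2\le\Big(\frac{qk^2}8+\frac2q\Big)f^TLf\le qk^2f^TLf.$$

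Testing with a cosine that is constant on blocks gives a matching bound, so

$$\frac1{qk^2}\le\mu\le\frac{40}{qk^2}.$$

*The resistances.* Testing with the indicator of a block gives $R\ge\frac12$. Hence $\sqrt{R/\mu}\ge k\sqrt q/9$.

For every edge $e$,

$$(b_e^Tf)^2\le2(b_e^Tg)^2+2(b_e^Tr)^2\le\frac4q\|f\|^2+\frac8qf^TLf.$$

Thus $R(s)\le\max\{4/(qs),\,8/q\}$. Also $R(s)\le\min\{1,2/s\}$. Consequently

$$2^jR(4^j\mu)\le\min\Big\{2^j,\ \frac{4\cdot2^{-j}}{q\mu}\Big\}+\min\Big\{\frac{8\cdot2^j}q,\ \frac{2\cdot2^{-j}}\mu\Big\}.$$

By (22), $\sqrt T\le7(\sqrt2+2)(q\mu)^{-1/4}\le24\sqrt k$, so $T\le600k$.

**Part 3.** Let $\mathcal A$ be the union of $\lfloor k/2\rfloor$ consecutive blocks, and consider the two inputs $w=\pm\mathbf 1_{\mathcal A}$. For both, $|\bar w|\ge\frac13$ and $\|w-\bar w\mathbf 1\|^2\le n/4$. Run the protocol on the two inputs with the same activations and the same internal randomness.

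The blocks whose state can depend on the sign lie in an arc. Each end of this arc advances only when the bridge at that end is activated, which happens at rate 1. At time $t\le k/8$, the expected number of blocks outside the arc is therefore at least $k/2-2t\ge k/4$.

A node in such a block has the same estimate under both inputs. Its squared error, averaged over the sign, is at least $\bar w^2\ge\frac19$. Hence one of the two inputs has

$$\mathrm{Err}_t\ge\frac n{36}\ge\frac19\|w-\bar w\mathbf 1\|^2.\qquad∎$$
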